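\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Indexing: a Lower Bound by Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy, Opazo and Urrutia proved that a constant number of layers of low causal
complexity cannot retrieve the $i$-th of $n$ bits when $i$ arrives last, even with exact
real arithmetic. Their proof is a reduction to the Karpinski--Macintyre bound on the VC
dimension, which rests on theorems of Sard, Warren, Khovanskii and B\'ezout.

We give a short proof that invokes none of these results and reaches the same quantitative
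bound. It repeats one move: release one equation of a system, and slide each point along
the resulting curve until it meets a wall. This move turns the fingerprints of the input
strings into roots of a small system of equations, and then removes the exponentials from
that system. A dimension count finishes the proof. The prerequisites are the inverse
function theorem and the basic theory of ordinary differential equations.
\end{abstract}

\section{Introduction}

Many limitations of sequence models have a common cause: a long input has to pass through
a few numbers. When these numbers have bounded precision, one can count their bits. This
is how \citet{peng2024} showed that function composition is hard for one transformer layer,
and how \citet{chen2025} obtained lower bounds for several masked layers.

With infinite precision, a single number can store the whole input, and one has to show
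instead that the model cannot \emph{read} what it has stored. \citet{strassen2025} used the
VC dimension for this purpose. Afterwards, \citet{indexing2026} applied the method to
multi-layer models and the \emph{right-hand indexing} task: given bits
$\sigma_1,\ldots,\sigma_n$ followed by an index $i$, output $\sigma_i$. Their main theorem
(Theorem~12 in their paper) says that the task is impossible for $O(1)$ layers of
\emph{causal complexity} $n^{o(1)}$, a class that contains small RNNs, state-space models
and masked linear attention. It also says that two full linear-attention layers, or one
softmax layer, suffice.

Their lower bound is a brief reduction to Theorem~8.14 of \citet{anthony1999}, a version of
the bound of \citet{karpinski1997} for algorithms with exponentials. The whole difficulty
lies in that theorem. Its proof puts a family of hypersurfaces in general position by
Sard's theorem. It then uses a topological theorem of \citet{warren1968} to pass from the
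components of their complement to the components of their intersections. These are counted
by a theorem of \citet{khovanskii1991}, which passes from components to critical points,
removes exponentials by a Rolle theorem for curves, and ends with B\'ezout's theorem.

Some bound of this kind is unavoidable. If a small concept class shatters $n$ points, then
one layer of low causal complexity solves indexing: it compresses $\sigma$ to the parameters
that realize $\sigma$, and evaluates the concept at the $i$-th point. So it is the chain of
results behind the citation that needs to be simplified.

\paragraph{Our results}
We prove all three items of the main theorem from scratch.

\begin{itemize}
\item We show that $L$ layers of causal complexity at most $s$ can solve right-hand indexing
only if $Ls=\Omega(n^{1/4})$, which is also what the original argument yields. The chain
above is replaced by one \emph{sliding lemma} (Lemma~\ref{lem_slide}), used twice, and a
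dimension count. We only ever handle finite sets of points and one trajectory through each
of them. No manifolds or connected components occur.

\item For the two upper bounds we give explicit weights. The linear-attention construction
is exact and uses only averaging.
\end{itemize}

The idea of the lower bound is as follows. The model compresses each string to a point of
$\R^p$, and the comparisons that it later makes enclose the $2^n$ points in disjoint cells.
At first, each point is pinned down by $p$ equations of its own, which list its coordinates.
We release one of them and slide the point until it is about to leave its cell, escape to
infinity, or make the system degenerate. Each event supplies a new equation from a short
list, common to all points. After $p$ slides, many points are roots of one small system.
Next we release the exponential equations of this system one by one, and the same slide
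replaces them by polynomial ones. The resulting polynomial system has too few roots.
Table~\ref{tab} compares the two routes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & Earlier route & This paper\\
\midrule
General position & Sard's theorem in several variables & avoid a countable set of reals\\
From all tests to $p$ tests & Warren's theorem & sliding\\
From components to points & critical point argument & not needed\\
Removing exponentials & Khovanskii--Rolle theory & the same sliding\\
Polynomial systems & B\'ezout's theorem & dimension count\\
\bottomrule
\end{tabular}
\caption{Ingredients of the lower bound.}
\label{tab}
\end{table}

\subsection{Further related work}
Several of our ideas are borrowed. Unfolding an algorithm into a tree and shifting its tests
by $\varepsilon$ follows \citet{goldberg1995}. Giving each intermediate value its own unknown
follows \citet{karpinski1997}. Walking from wall to wall imitates the way one finds a vertex
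of a polytope in linear programming. Bounding the number of roots through algebraic
dependence is classical; see \citet{wooley1996} for an argument of this type.

Most importantly, the idea of trading an exponential equation for a Jacobian by moving along
a curve is due to \citet{khovanskii1991}, and our Lemma~\ref{lem_roots} is a crude form of
his bound. Recently, \citet{lotz2026} gave a direct proof of his sharper estimate. It makes
the curve compact, makes it smooth by Sard's theorem, and uses the classification of
1-manifolds. As far as we know, two things are new here: the stopping rule in
Lemma~\ref{lem_slide}, which makes these three steps unnecessary, and the use of the same
lemma in place of the count of connected components.

In turn, \citet{dooley2026} and \citet{pasten2026} have obtained limitations of multi-layer
softmax transformers with infinite precision. Both works rely on the earlier route.

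\section{Preliminaries}
\subsection{Algorithms and shattering}

An \emph{algorithm} works with real inputs and real constants. Its operations are
$+,-,\times,/$, the map $a\mapsto e^a$, jumps conditioned on a comparison ($>$ or $=$) of two
values, and outputting a value. The \emph{arithmetic complexity} of a function is the least
$t$ such that some algorithm computes it using at most $t$ operations on every input.

The following statement is the Karpinski--Macintyre bound. We do not assume it; we prove it
in Section~\ref{sec_slide}.

\begin{theorem}\label{thm_shatter}
Let $p,t\ge1$. Suppose that there are points $\theta_\sigma\in\R^p$, $\sigma\in\{0,1\}^n$,
and algorithms $A_1,\ldots,A_n$ such that, for all $i$ and $\sigma$, the algorithm $A_i$ on
input $\theta_\sigma$ outputs $\sigma_i$ within $t$ operations. Then $n=O(p^2t^2)$.
\end{theorem}

\subsection{Layers and the indexing task}

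We use the model of \citet{indexing2026}, with $n+1$ tokens. A \emph{layer} of dimension $d$
is a map $(x_1,\ldots,x_{n+1})\mapsto(y_1,\ldots,y_{n+1})$ from $(\R^d)^{n+1}$ to itself.

\begin{definition}
A sequence of layers \textbf{solves right-hand indexing} if there are embeddings
$x_k=x_k(\sigma_k)\in\R^d$ for $k\le n$ and $x_{n+1}=x_{n+1}(i)\in\R^d$, and two linear forms
$\alpha_0,\alpha_1$ on $\R^d$, with the following property. For all $\sigma\in\{0,1\}^n$ and
$i\in\{1,\ldots,n\}$, after the layers are applied in order to $(x_1,\ldots,x_{n+1})$, the
last vector $y$ satisfies $\alpha_{\sigma_i}(y)>\alpha_{1-\sigma_i}(y)$.
\end{definition}

\subsection{Attention}

\begin{definition}
A \textbf{full attention layer} has matrices $K,Q,V\in\R^{d\times d}$ and a ReLU MLP
$\mathcal N\colon\R^d\to\R^d$. It computes
\[
y_k=\mathcal N(x_k+a_k),\qquad
a_k=\frac{\sum_{j=1}^{n+1}\omega_{kj}\,Vx_j}{\sum_{j=1}^{n+1}\omega_{kj}}.
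\]
For \textbf{softmax attention}, $\omega_{kj}=\exp\langle Kx_j,Qx_k\rangle$. For
\textbf{linear attention}, $\omega_{kj}=\langle\phi(Kx_j),\phi(Qx_k)\rangle$ for a kernel
function $\phi\colon\R^d\to(0,+\infty)^d$. In the causal variants, the sums run over $j\le k$.
The \textbf{size} is $3d^2$, plus the number of parameters of $\mathcal N$, plus the
arithmetic complexity of $\phi$ if there is one.
\end{definition}

\section{Right-hand Indexing and Fingerprints}

\begin{definition}
A layer is \textbf{causal} if each $y_k$ depends only on $x_1,\ldots,x_k$. It has
\textbf{causal complexity} at most $s$ if $d\le s$ and, for some $p,t$ with $p+t\le s$, the
following holds for every $k\ge2$. There is a map $\phi_k\colon(\R^d)^{k-1}\to\R^p$ such that
$y_k$ can be computed in at most $t$ operations from $x_k$ and the \textbf{fingerprint}
$\phi_k(x_1,\ldots,x_{k-1})$. The map $\phi_k$ is arbitrary.
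\end{definition}

\begin{theorem}[\citealp{indexing2026}]\label{thm_main}
The following holds for right-hand indexing.
\begin{itemize}
\item[a)] If $L$ causal layers of causal complexity at most $s$ solve it, then
$Ls=\Omega(n^{1/4})$. In particular, one cannot have both $L=O(1)$ and $s=n^{o(1)}$.
\item[b)] It is solved by two full linear-attention layers of size $O(1)$.
\item[c)] It is solved by one softmax layer of size $O(1)$, full or causal.
\end{itemize}
\end{theorem}

\begin{proof}
In b) and c) we write $b_k=2\sigma_k-1$, let $\alpha_1$ be the first coordinate, and put
$\alpha_0=-\alpha_1$. So the first coordinate of the final vector must have the sign of
$b_i$. MLPs of constant size compute $x=\relu(x)-\relu(-x)$ and $|x|=\relu(x)+\relu(-x)$.

\begin{itemize}
\item[a)] By causality, the first $n$ inputs to every layer depend on $\sigma$ only. Hence so
do the $L$ fingerprints for position $n+1$. Concatenate them and pad with zeros to get
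$\theta_\sigma\in\R^{Ls}$. The algorithm $A_i$ starts from the constant vector $x_{n+1}(i)$,
computes the last output of each layer in turn from the fingerprints, and compares $\alpha_1$
with $\alpha_0$ on the result. It finds $\sigma_i$ in $Ls+O(d)=O(Ls)$ operations. By
Theorem~\ref{thm_shatter}, $n=O((Ls)^4)$.

\item[b)] Take a constant kernel function, so that attention is the average of the values.
Let $x_k=(b_k,k,0)$ for $k\le n$ and $x_{n+1}=(0,0,i)$. In the first layer, let
$V(b,r,c)=(0,-(n+1)c,0)$. Then $a_k=(0,-i,0)$ for all $k$. The MLP
\[
(b,r,c)\mapsto\big(\relu(b-|r|)-\relu(-b-|r|),\,0,\,0\big)
\]
outputs $(b_i,0,0)$ at position $i$, where $r=0$. It outputs zero at all other positions,
where $|r|\ge1\ge|b|$. In the second layer, let $V$ and the MLP be the identity. The final
vector is $(b_i/(n+1),0,0)$.

\item[c)] We use the standard quadratic positional encoding (see, e.g.,
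\citealp{dooley2026}). Let $x_k=(b_k,k,k^2,0,0)$ for $k\le n$ and $x_{n+1}=(0,0,0,2i,-1)$.
For $v\in\R^5$, put $Kv=(v_2,v_3,0,0,0)$ and $Qv=\ln n\cdot(v_4,v_5,0,0,0)$. Let $V$ and the
MLP be the identity. The last token gives position $k\le n$ the weight $n^{i^2-(k-i)^2}$, and
its own first coordinate is $0$. Thus, the first coordinate of its output is a positive
multiple of
\[
b_i+\sum_{k\le n,\ k\ne i}b_k\,n^{-(k-i)^2}.
\]
The sum is at most $(n-1)/n<1$ in absolute value, so the sign is that of $b_i$.\qedhere
\end{itemize}
\end{proof}

\section{Shattering: One Move Suffices}\label{sec_slide}

We now prove Theorem~\ref{thm_shatter}. Besides the inverse function theorem, we use the
standard facts about an equation $\dot\gamma=\xi(\gamma)$ with $\xi$ analytic on an open set
$\Omega\subseteq\R^m$. Through each point there is a unique maximal solution in $\Omega$. It
is analytic, and if its forward part stays in a compact subset of $\Omega$, then it is defined
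for all positive times.

\begin{definition}
A \textbf{system} is a map $F=(f_1,\ldots,f_m)\colon\R^m\to\R^m$ in which each $f_j(z)$ is a
polynomial or has the form $z_be^{-z_a}-1$ with $a\ne b$. Functions of the second kind are
assigned degree $2$, and the \textbf{degree} of $F$ is the sum of the degrees of the $f_j$.
\end{definition}

A point is \emph{regular} for a smooth map $\R^m\to\R^m$ if the Jacobian matrix is invertible
there. In the next lemma, $f_1$ is the equation that we release and $W$ is the set of walls.

\begin{lemma}[Sliding]\label{lem_slide}
Let $F=(f_1,\ldots,f_m)$ be a system of degree $\Delta$, let $Z$ be a finite nonempty set of
its regular points, and let $W$ be a finite set of analytic functions on $\R^m$. Then there
are a polynomial $P$ of degree at most $2\Delta$, a number $\delta>0$, and a point
$z'\in\R^m$ for each $z\in Z$, such that:
\begin{itemize}
\item[i)] $f_j(z')=f_j(z)$ for $j\ge2$;
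\item[ii)] every $w\in W$ that is positive at $z$ is positive at $z'$;
\item[iii)] for some $g\in W\cup\{P\}$, depending on $z$, we have $g(z')=\delta$ and $z'$ is
regular for $(g,f_2,\ldots,f_m)$;
\item[iv)] if $f_1$ is constant on $Z$, then $z\mapsto z'$ is injective.
\end{itemize}
\end{lemma}

\begin{proof}
The differential of $z_be^{-z_a}-1$ is $e^{-z_a}(dz_b-z_b\,dz_a)$. So the $j$-th row of $DF$
is always a positive function times a row of polynomials of degree less than $\deg f_j$.
Hence $\det DF$ is a positive function times a polynomial $J$ of degree less than $\Delta$.
Put
\[
P(z)=J(z)^2\,(R-\|z\|^2),
\]
with $R$ so large that $Z$ lies in $\Omega=\{P>0\}$. Note that $\det DF\neq0$ on $\Omega$,
and that $\{P\ge c\}$ is compact for every $c>0$.

Let $\xi$ be the vector of cofactors of the first row of $DF$. For $z\in Z$, let $\gamma_z$
be the maximal forward solution in $\Omega$ of $\dot\gamma=\xi(\gamma)$, $\gamma(0)=z$.
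Expanding a determinant along its first row, we get, for every smooth $g$,
\begin{equation}\label{eq_der}
\frac{d}{d\tau}\,g(\gamma_z(\tau))=\det D(g,f_2,\ldots,f_m)\,(\gamma_z(\tau)).
\end{equation}
Thus $f_2,\ldots,f_m$ are constant along $\gamma_z$, while $f_1$ is strictly monotone.

Moreover, $P$ takes arbitrarily small positive values on $\gamma_z$. Otherwise, $\gamma_z$
would stay in a compact set $\{P\ge c\}$ and so would exist for all $\tau\ge0$. On this set
$f_1$ is bounded, but by \eqref{eq_der} it would change forever, monotonically, at a speed
bounded away from zero.

Choose $\delta>0$ smaller than all positive numbers $g(z)$ with $g\in W\cup\{P\}$, $z\in Z$,
and different from all critical values of the finitely many functions $g\circ\gamma_z$. This
is possible because an analytic function of one variable has at most countably many critical
values: either it is constant, or its critical points are isolated.

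Let $z'$ be the first point of $\gamma_z$ at which some $g\in W\cup\{P\}$ with $g(z)>0$ drops
to $\delta$. It exists, since $P$ does drop to $\delta$. Items i) and ii) are immediate. Item
iii) follows from \eqref{eq_der}, as $\delta$ is not a critical value of $g\circ\gamma_z$. For
iv), let $y,z\in Z$ and $y'=z'$. By uniqueness of solutions, one of $y,z$ lies on the
trajectory of the other. Since $f_1$ is strictly monotone there and $f_1(y)=f_1(z)$, we get
$y=z$.
\end{proof}

We first slide without walls, to get rid of exponentials.

\begin{lemma}\label{lem_roots}
A system $F$ of degree $\Delta$ in $m$ unknowns has at most $(3^m\Delta+1)^m$ regular roots.
\end{lemma}

\begin{proof}
Take any $M\ge1$ regular roots. If some component of $F$ is not a polynomial, put it first
and apply Lemma~\ref{lem_slide} with $W=\varnothing$. By i), iii) and iv), the system
$(P-\delta,f_2,\ldots,f_m)$ has $M$ distinct regular roots, and its degree is at most
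$3\Delta$. After at most $m$ such steps, we may assume that $F$ is a polynomial system of
degree $E\le3^m\Delta$.

Fix a linear form $\ell$ that takes distinct values at the $M$ roots. We claim that the
$M^{m+1}$ polynomials
\[
\ell^{a_0}f_1^{a_1}\cdots f_m^{a_m},\qquad 0\le a_0,\ldots,a_m<M,
\]
are linearly independent. Write a linear relation among them as $\sum_{a<M}Q_a(F)\,\ell^a=0$,
where the $Q_a$ are polynomials. By the inverse function theorem, for every $c$ near $0$ the
equation $F(z)=c$ has $M$ solutions with distinct values of $\ell$. So the polynomial
$\sum_{a<M}Q_a(c)X^a$ has $M$ zeros and must vanish. Hence every $Q_a$ vanishes near $0$, and
the relation is trivial.

All these polynomials have degree less than $M(E+1)$ in each variable. Therefore
$M^{m+1}\le(M(E+1))^m$, that is, $M\le(E+1)^m$.
\end{proof}

Now we slide with walls. A \emph{smooth program} on input $\theta\in\R^p$ is a sequence of
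instructions of the forms
\[
v=\text{const},\qquad v=a+b,\qquad v=a-b,\qquad v=ab,\qquad v=\frac{ab}{b^2+\eta},\qquad v=e^a,
\]
where $\eta>0$ is a constant and $a,b$ are coordinates of $\theta$ or earlier values. It
computes its last value, which is an analytic function on all of $\R^p$. Each instruction is
equivalent to an equation that is allowed in a system, has degree at most $3$, and has a
nonzero partial derivative in $v$. For the last two forms, these equations are
$v(b^2+\eta)-ab=0$ and $ve^{-a}-1=0$.

\begin{lemma}\label{lem_cells}
Let $p,t\ge 1$, and let $W$ consist of $N$ functions on $\R^p$, each computed by a smooth
program of length at most $t$. Call a set $\{\theta: w(\theta)>0\text{ for all }w\in W'\}$,
where $W'\subseteq W$, a \textbf{cell}. If there are $M$ pairwise disjoint nonempty cells,
then $M\le(N+1)^p\,2^{O(p^2t^2)}$.
\end{lemma}

\begin{proof}
For $r=0,\ldots,p$, we construct a system
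\[
F_r=(\theta_{r+1},\ldots,\theta_p,\,G_r),
\]
whose unknowns are the coordinates of $\theta$ and some auxiliary ones, and a set $Z_r$ of at
least $M/(N+1)^r$ regular points of $F_r$. The tuple $G_r$ will vanish on $Z_r$, and the
$\theta$-parts of the points of $Z_r$ will lie in distinct cells among the given $M$. To
start, let $G_0$ be empty and let $Z_0$ contain one point from each cell.

For $r<p$, apply Lemma~\ref{lem_slide} to $F_r=(f_1,\ldots,f_m)$, $Z_r$ and $W$; here
$f_1=\theta_{r+1}$. By i), $G_r$ vanishes at the new points. By ii), their $\theta$-parts
remain in their cells. At least a $1/(N+1)$ fraction of them share the same $g$ in iii), and
these form $Z_{r+1}$.
\begin{itemize}
\item If $g=P$, put $G_{r+1}=(G_r,P-\delta)$. The points are regular by iii).

\item Otherwise, add unknowns $v_1,\ldots,v_k$ for the $k\le t$ instructions that compute
$g$, and extend each point by the values computed from its $\theta$-part. Let $G_{r+1}$
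consist of $G_r$, the equations of these instructions, and $v_k-\delta$. To check regularity,
take a vector $(\dot z,\dot v)$ in the kernel of $DF_{r+1}$ at one of the points. By induction
on $j$, the linearized instructions force $\dot v_j$ to be the derivative of the $j$-th
computed value in the direction $\dot z$. Since $\dot v_k=0$, the vector $\dot z$ lies in the
kernel of $D(g,f_2,\ldots,f_m)$. So $\dot z=0$ by iii), and then $\dot v=0$.
\end{itemize}

A step adds at most $t$ unknowns and raises the degree from $\Delta$ to at most $3\Delta+3t$.
Hence $F_p=G_p$ has at most $p(t+1)$ unknowns and degree at most $3^p(p+2t)$. All points of
$Z_p$ are its regular roots, so $|Z_p|\le2^{O(p^2t^2)}$ by Lemma~\ref{lem_roots}.
\end{proof}

It remains to enclose the points $\theta_\sigma$ in disjoint cells.

\begin{proof}[Proof of Theorem~\ref{thm_shatter}]
Increasing $t$ by one, assume that each $A_i$ ends by comparing its answer with $1/2$. The
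runs of $A_i$ on the points $\theta_\sigma$ form a tree. Each comparison is a node that
branches according to whether the difference $h$ of the compared values is positive, negative
or zero. The tree has at most $3^t$ such nodes, and the path of a run determines its answer.

Replace every division $a/b$ by $ab/(b^2+\eta)$. The instructions on the path to a node then
compute, instead of $h$, a function $\tilde h$ given by a smooth program of length $O(t)$. To
the outcomes $h>0$, $h<0$ and $h=0$ at this node we attach, respectively, the walls
\[
\tilde h-\varepsilon,\qquad-\tilde h-\varepsilon,\qquad\varepsilon^2-\tilde h^2.
\]
Here $\varepsilon>0$ is smaller than every nonzero $|h|$ that occurs in the $n2^n$ original
runs. At any point of $\R^p$, at most one of these three walls is positive.

The original runs never divide by zero. So at every node visited on input $\theta_\sigma$, we
have $\tilde h(\theta_\sigma)\to h(\theta_\sigma)$ as $\eta\to0$. There are finitely many
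runs, so we can fix $\eta>0$ such that, for every $\sigma$, the walls of all outcomes in the
$n$ original runs on $\theta_\sigma$ are positive at $\theta_\sigma$. These walls define a
cell $U_\sigma\ni\theta_\sigma$.

If $\sigma_i\ne\sigma'_i$, then the runs of $A_i$ on $\theta_\sigma$ and $\theta_{\sigma'}$
have different outcomes at some common node, so $U_\sigma\cap U_{\sigma'}=\varnothing$. There
are at most $n3^{t+1}$ walls, and Lemma~\ref{lem_cells} gives
\[
2^n\le(n3^{t+1}+1)^p\,2^{O(p^2t^2)},\qquad\text{that is,}\qquad n\le p\log_2n+O(p^2t^2).
\]
Since $p\log_2n\le2p\sqrt n\le n/2+2p^2$, we conclude that $n=O(p^2t^2)$.
\end{proof}

\begin{remark}
The proof also allows square roots, and hence LayerNorm, which \citet{indexing2026} leave
out. Replace $v=\sqrt a$ by $v=(a^2+\eta)^{1/4}$. This value satisfies the equation
$v^4-a^2-\eta=0$, whose derivative in $v$ is nonzero there, and the degree $4$ affects only
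the constants. \citet{dooley2026} and \citet{pasten2026} have already treated square roots by
the earlier route.
\end{remark}

\section{Conclusion}

The infinite-precision lower bound for right-hand indexing follows from sliding finitely many
points along curves and counting dimensions. Theorem~\ref{thm_shatter} is the full VC bound
quoted by \citet{indexing2026}, so it can also replace that citation in their one-layer lower
bounds for left-hand indexing. We have not improved the exponent $1/4$. The square in
$p^2t^2$ arises because the degree may triple each time an exponential is removed, and it
would be interesting to know whether this loss can be avoided.

\begin{thebibliography}{99}

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Chen et~al.(2025)]{chen2025}
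L.~Chen, B.~Peng, and H.~Wu.
Theoretical limitations of multi-layer transformer. In \emph{FOCS}, 2025.

\bibitem[Dooley et~al.(2026)]{dooley2026}
G.~Dooley, A.~Yang, Y.~J. Zhu, D.~Chiang, P.~Cholak, and A.~Pillay.
VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~W. Goldberg and M.~R. Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Karpinski and Macintyre(1997)]{karpinski1997}
M.~Karpinski and A.~Macintyre.
Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks.
\emph{Journal of Computer and System Sciences}, 54:169--176, 1997.

\bibitem[Khovanskii(1991)]{khovanskii1991}
A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem[Kozachinskiy et~al.(2025)]{strassen2025}
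A.~Kozachinskiy, F.~Urrutia, H.~Jim\'enez, T.~Steifer, G.~Pizarro, M.~Fuentes,
F.~Meza V\'asquez, C.~Buc Calderon, and C.~Rojas.
Strassen attention, split VC dimension and compositionality in transformers.
In \emph{NeurIPS}, 2025.

\bibitem[Kozachinskiy et~al.(2026)]{indexing2026}
A.~Kozachinskiy, V.~Opazo, and F.~Urrutia.
Indexing: the beginning and the end. arXiv:2607.22361, 2026.

\bibitem[Lotz and Natarajan(2026)]{lotz2026}
M.~Lotz and A.~Natarajan.
Khovanskii's B\'ezout-type theorem for Pfaffian functions: a self-contained proof, and
applications. arXiv:2607.29267, 2026.

\bibitem[Pasten et~al.(2026)]{pasten2026}
H.~Pasten, A.~Kozachinskiy, and C.~Rojas.
Computable functions not realized by transformers without CoT. arXiv:2612.19070, 2026.

\bibitem[Peng et~al.(2024)]{peng2024}
B.~Peng, S.~Narayanan, and C.~Papadimitriou.
On limitations of the transformer architecture. In \emph{COLM}, 2024.

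\bibitem[Warren(1968)]{warren1968}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem[Wooley(1996)]{wooley1996}
T.~D. Wooley.
A note on simultaneous congruences. \emph{Journal of Number Theory}, 58:288--297, 1996.

\end{thebibliography}

\end{document}
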